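# Walk by Counting: A Sleeping Bandit Approach to the Cover Time of Node Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node Counting explores a graph by always moving to a least visited neighbor. It has been known since 1999 that this can take superpolynomial time on trees of large degree. Its worst case on grids and on graphs of bounded degree, where the rule is actually used, has remained open. For maximum degree three it was conjectured to be quadratic.

We settle these questions by treating the walk as a sleeping bandit, a view that Ayache, Dassari and El Rouayheb introduced for federated learning. When the cost of a node is its own visit count, the regret of the walk bounds the Dirichlet energy of the counts. We deduce that Node Counting covers every connected graph with $N$ nodes within $8N^4 2^h$ moves, where $h$ is the amount by which the graph violates Hall's condition. The bound is polynomial for rectangular grids, for grid regions that can be tiled by dominoes, and for regular graphs.

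The exponential factor is necessary. On a tree of maximum degree three, obtained by blocking cells of a grid with two rows, worst-case tie-breaking forces $(3/2)^{N/14}$ moves. This disproves the quadratic conjecture. The regret argument also gives a polynomial cover time on every graph for the random walk with choice of Avin and Krishnamachari.

## I. Introduction

### A. Overview and Motivation

A robot that cleans a floor, or a token that circulates in a network, often has to reach every location without a map. A simple method keeps one counter per node. The walker increments the counter where it stands and moves to a neighbor with the smallest counter. This rule is called Node Counting, or the least frequently visited policy. It appears in terrain coverage [2], [5], real-time search [3], [4], token circulation [6] and patrolling [7].

**Practice vs. Worst Case.** Node Counting does well in experiments. However, Koenig and Szymanski [4] found trees on which it can take $N^{\Omega(\sqrt N)}$ moves. Their trees have degrees of order $\sqrt N$, and that line of work [4], [5] left open whether the cover time is polynomial on grids. Akash et al. [7] proved a quadratic lower bound for maximum degree three and conjectured that it is the right order. To our knowledge neither question has been answered, and no polynomial upper bound was known even for a square grid without obstacles.

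**Counting via Sleeping Bandits.** Ayache, Dassari and El Rouayheb [1] regard a walk as a bandit player. The nodes are the arms, only the neighbors of the current node are awake, and each node stores an exponential weight that is updated when it is visited. Their aim is to reduce the variance of stochastic gradients. If every visit multiplies the weight by the same factor $e^{-\eta}$, their transition rule tends to Node Counting as $\eta\to\infty$.

We use this view for analysis. We charge the walker the visit count of the node it selects and compare it with a reversible random walk that is offered the same arms. Small regret forces the counts to vary slowly across the graph, which forces coverage. The analysis also identifies the places where the counts can jump by a constant factor. Chaining such places gives our lower bound.

### B. Contribution

- We prove that the sleeping regret of any walk bounds the Dirichlet energy of its visit counts.
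- We show that Node Counting covers every graph in $8N^42^h$ moves, where $h$ is the Hall deficiency. This answers the grid question positively for rectangles with $O(\log N)$ blocked cells and for all regions that dominoes can tile.
- We answer it negatively for arbitrary obstacles, with a $2^{\Omega(N)}$ lower bound at maximum degree three. The previous lower bounds were $\Omega(N^2)$ for this degree and $N^{\Omega(\sqrt N)}$ for unrestricted degree.
- We obtain polynomial cover times for two randomized relatives of the rule. It follows that Node Counting becomes polynomial on every graph if the walker may stay in place, or if it normalizes the counters by the degrees.

### C. Prior Work

**Local Exploration Rules.** Node Counting can take exponential time on directed graphs [3]. The undirected case is studied in [4], [5], [7], and the general upper bounds we know of are exponential. Polynomial bounds hold for rules that store other information, such as the distance estimates of LRTA\* [8] or counters on the edges [9]. Our lower bound borrows two ingredients: pendant leaves that multiply a counter, from [4], and sweeps that turn back earlier each time, as in quadratic examples for LRTA\* [3].

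**Walks with Choice.** Avin and Krishnamachari [10] sample a few neighbors and move to the one with the smallest degree-normalized count. Their study is mainly empirical. The theorems in [11]–[13] concern a controller that knows the whole graph, and do not apply to this local rule.

**Self-Repelling Walks.** Exponential weights on visit counts define the "true" self-avoiding walk [14]. Variants have been used to speed up sampling [15], [16]. The Dirichlet energy of the local times is familiar in that area, where it describes stationary laws of continuous-time models [17]. We use it along individual trajectories and need no stationary law.

**Sleeping Bandits and Matchings.** Regret with unavailable arms is studied in [18], and its use for walks is due to [1]. Our comparison walk comes from the classical decomposition of a graph by its most balanced fractional matching [19], [20]. We include a short proof of the version we need.

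### D. Organization

Section II fixes the model and Section III describes the rules. Section IV gives the bandit formulation. The theorems are in Section V and the lemmas behind them in Section VI. Section VII tabulates the exponential run. The Appendix contains all proofs.

## II. Setup

### A. Network Model

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes and no parallel edges. Self-loops are allowed. The neighborhood $\mathcal N(i)$ contains $i$ exactly when $i$ has a self-loop, and $\mathcal N(S)=\bigcup_{i\in S}\mathcal N(i)$.

We write $\operatorname{diam}$ for the diameter. We write $R$ for the largest effective resistance between two nodes when all edges have unit conductance, so $R\le\operatorname{diam}$.

A *gridworld* is a finite connected induced subgraph of $\mathbb Z^2$, that is, a rectangle with some cells blocked.

### B. Coverage Objective

A walk is an infinite sequence $i_1,i_2,\dots$ with $i_{t+1}\in\mathcal N(i_t)$. Its counts are $c_t(i)=|\{s\le t:i_s=i\}|$, with $c_0=0$. The *cover time* $\tau$ is the number of moves made until every node has been visited. Equivalently, it is the last $t$ at which some count $c_t(i)$ is zero.

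### C. Graph Imbalance

**Definition 1 (Hall Deficiency).** The deficiency of $G$ is
$$h=\max_{S\subseteq V}\big(|S|-|\mathcal N(S)|\big)\ \ge 0 .$$

The deficiency is at most the number of nodes missed by any matching. It is zero for regular graphs, by counting edges, and for graphs with a self-loop at every node.

## III. Local Walk Algorithms

> **Algorithm 1: Node Counting**
>
> **Initialization:** All counters are zero. The start node $i_1$ is arbitrary.
>
> **For** $t=1,2,\dots$
> 1. Increment the counter of $i_t$, obtaining $c_t$.
> 2. Move to any $i_{t+1}\in\arg\min_{j\in\mathcal N(i_t)}c_t(j)$.

A *run* is any walk that Algorithm 1 can produce. As in [4], [5], the worst case is taken over start nodes and over ways of breaking ties.

We also consider two randomized rules.

**Exponential Weights.** The walker moves to $j\in\mathcal N(i_t)$ with probability proportional to $e^{-\eta c_t(j)}$, where $\eta>0$. We read $\eta=\infty$ as Node Counting.

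**Walk with Choice [10].** The walker samples $\ell\ge1$ neighbors uniformly, with or without replacement. It moves to a sampled node $j$ that minimizes $(c_t(j)+1)/\deg(j)$. We include the case where all neighbors are inspected, which is degree-normalized Node Counting.

## IV. Sleeping Bandit for Node Counting

A *weighting* is a symmetric array $w_{ij}\ge0$ that vanishes unless $j\in\mathcal N(i)$ and has $w_i=\sum_jw_{ij}>0$ for every $i$. It defines a reversible kernel and an energy:
$$Pf(i)=\sum_j\frac{w_{ij}}{w_i}f(j),\qquad \mathcal E(f)=\frac12\sum_{i,j}w_{ij}\big(f(i)-f(j)\big)^2 .$$
The weighting is used only in the analysis. The walker does not know it.

Fix a cap $L\in(0,\infty]$. The cost of arm $j$ in round $t$ and the regret of that round are
$$f_t(j)=\min\Big\{\frac{c_t(j)}{w_j},\,L\Big\},\qquad r_t=f_t(i_{t+1})-Pf_t(i_t). \tag{1}$$
Unlike a bandit player, the walker sees the costs of the awake arms before it chooses. The difficulty is that its own past choices determine both the costs and the awake sets. Table I summarizes the correspondence.

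| Sleeping bandit | Exploration by counting |
|---|---|
| Arm | Node |
| Awake arms | Neighbors of the current node |
| Cost | Normalized and capped visit count |
| Comparison policy | One step of the kernel $P$ |
| Small regret | Slowly varying counts (Lemma 1) |

*Table I. The analogy of [1], with visit counts in place of gradient variances.*

## V. Main Results

### A. Cover Time Guarantees

**Theorem 1.** *Every run of Node Counting satisfies*
$$\tau\le 8N^4\,2^{h}.$$
*If $h=0$, then $\tau\le8N^2\operatorname{diam}^2$, and for all $i$ and $t$,*
$$\big|\sqrt{c_t(i)}-\sqrt{t/N}\big|\le\operatorname{diam}\cdot\sqrt{8N}. \tag{2}$$

A rectangle has a matching that misses at most one cell, and blocking a cell leaves at most one more cell unmatched. This gives the following consequence.

**Corollary 1.** *On a gridworld obtained from a rectangle by blocking $b$ cells, $\tau\le16N^42^b$. On a gridworld that dominoes can tile, $\tau\le8N^2\operatorname{diam}^2$.*

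When $h>0$, no walk visits all nodes with equal limiting frequency, because each visit to a set $S$ is followed by a visit to $\mathcal N(S)$. So (2) shows that Node Counting achieves equal frequencies whenever any walk can.

### B. An Exponential Gridworld

**Theorem 2.** *For every $k\ge1$ there is a gridworld $G_k$ with two rows and $N=14k+11$ nodes, which is a tree of maximum degree three, and on which some run of Node Counting has*
$$\tau\ge8\,(3/2)^{k-1}\ge(3/2)^{N/14}.$$

Together with Theorem 1, this shows that the worst-case cover time is $2^{\Theta(N)}$ for gridworlds, for trees of maximum degree three, and for general undirected graphs. Since $h\le N$, the factor $2^h$ in Theorem 1 cannot be replaced by $2^{o(h)}$.

Like the bound in [4], Theorem 2 relies on unfavorable tie-breaking. It makes no claim about the expected cover time when ties are broken at random.

### C. Randomized Rules

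**Theorem 3.** *The following hold from every start node.*

*(a) If $G$ has no self-loops and has minimum degree $\delta$, the walk with choice satisfies $\mathbb E\tau\le20|E|^2R/\delta$ for every $\ell$.*

*(b) Let $\Delta=\max_i|\mathcal N(i)|$. If every node has a self-loop, exponential weights with $\eta\in(0,\infty]$ satisfy*
$$\mathbb E\tau\le4\Delta N^2R\,\Big(1+\frac{\ln\Delta}{\eta}\Big).$$

*(c) If $|\mathcal N(i)|=\Delta$ for all $i$, exponential weights satisfy $\mathbb E\tau\le4\Delta N^2R$ for every $\eta\in(0,\infty]$.*

The network model of [1] has a self-loop at every node. Part (b) shows that this assumption is enough to exclude the behavior in Theorem 2. We do not claim that our polynomials are optimal. In particular, part (a) does not prove the speed-up over the simple random walk that [10] conjectures for the two-dimensional grid.

## VI. Proof Outline

The first lemma holds for every walk and converts regret into smoothness.

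**Lemma 1 (Regret Bounds Energy).** *For every walk, weighting, cap $L$ and time $T$,*
$$\mathcal E(f_T)\le2\sum_{t=1}^Tr_t+2\sum_{i\in V}f_T(i).$$

Theorem 3 follows from Lemma 1 with explicit weightings. For Theorem 1 there is an obstacle: Node Counting compares raw counts, while the costs (1) are normalized. The next lemma supplies a weighting for which the regret is nevertheless never positive.

**Lemma 2 (Balanced Weighting).** *There is a weighting such that $w_iw_j\ge1$ on every edge, with equality whenever $w_{ij}>0$. In each component $K$ of the graph of positively weighted edges, the values $w_i$ alternate between $\kappa_K^{1/2}$ and $\kappa_K^{-1/2}$ for some $\kappa_K\ge1$. Moreover, $\prod_K\kappa_K\le2^h$.*

Setting the cap at the level of a given node then compares that node with each of its neighbors.

**Lemma 3 (Neighboring Counts).** *With the weighting of Lemma 2, every run satisfies, for all $T$, $i$ and $j\in\mathcal N(i)$,*
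$$\sqrt{c_T(i)}\le w_i\sqrt{c_T(j)}+\sqrt{8N}.$$

Theorem 1 follows by applying Lemma 3 along a path from an unvisited node.

Lemma 3 also suggests the counterexample. A path on five nodes has $\kappa=3/2$, so we chain such paths. The graph $G_k$ consists of the corridor cells $(x,0)$, $0\le x\le10k+7$, and some one-cell alcoves above them. For $0\le j\le2k$, *block* $j$ consists of the corridor cells $A_j,M_j,B_j,C_j,D_j$ at $x=5j,\dots,5j+4$, and alcoves $a_j,b_j$ above $A_j,B_j$. The last three corridor cells are $Y,Z,g$, and $Z$ has an alcove $z$. No two alcoves are adjacent, so $G_k$ is a tree of maximum degree three with $14k+11$ nodes.

```
a # b # # a # b # #  ...  a # b # # # z #
A M B C D A M B C D  ...  A M B C D Y Z g
```
*Fig. 1. The gridworld $G_k$. The symbol # marks a blocked cell.*

We call $a_jA_jM_jB_jb_j$ the $j$th *amplifier*, with *ports* $A_j$ and $B_j$. We call $C_jD_j$ the $j$th *link*. In formulas, the name of a cell stands for its current count.

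**Definition 2 (Regular Configuration).** Let $1\le p\le q\le2k$. Let $s\ge2$, $\mu\in\{s-1,s\}$ and $e\ge\mu/2$ be integers. A configuration is *regular on $[p,q]$ with parameters $(s,\mu,e)$* if:

1. amplifiers $p,\dots,q$ have $a=s$, $b\le s$, $M=\mu$, $A-a=e$ and $B-b=e-1$;
2. links $p,\dots,q-1$ have $C=D=s$;
3. the walker is on $D_{p-1}$, whose count is $s$, and $g$ is unvisited.

Its *height* is $d=s+e$, the common count of $A_p,\dots,A_q$.

**Lemma 4 (One Round Trip).** *If $q\ge p+2$, a run that is in such a configuration can be continued to a regular configuration on $[p+1,q-1]$ with parameters*
$$s'=d+1,\qquad \mu'\in\{d,d+1\},\ \ \mu'\equiv\mu \ (\mathrm{mod}\ 2),\qquad e'=e+1+\frac{\mu'-\mu}2. \tag{3}$$
*The new height is at least $3d/2$.*

Three initial sweeps produce a regular configuration on $[2,2k]$ with parameters $(4,4,4)$. Theorem 2 follows by iterating Lemma 4.

## VII. Numerical Illustration

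Table II follows the run of Theorem 2. Its entries are exact values of the recursion (3).

| Round trips | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $s$ | 4 | 9 | 17 | 30 | 51 | 83 | 132 | 207 |
| $\mu$ | 4 | 8 | 16 | 30 | 50 | 82 | 132 | 206 |
| $e$ | 4 | 7 | 12 | 20 | 31 | 48 | 74 | 112 |
| Height $d$ | 8 | 16 | 29 | 50 | 82 | 131 | 206 | 319 |

*Table II. Counts in the middle of the corridor while $g$ is still unvisited.*

## Appendix

**Proof of Lemma 1.** The functions $f_t$ and $f_{t-1}$ differ only at $i=i_t$, by some $\delta_t\in[0,1/w_i]$. The energy is convex, and its partial derivative in $f(i)$ is $2w_i(f(i)-Pf(i))$. Hence
$$\mathcal E(f_t)-\mathcal E(f_{t-1})\le2\delta_tw_i\big(f_t(i)-Pf_t(i)\big).$$
If $\delta_tw_i<1$, then $f_t(i)=L$, so the bracket is nonnegative. In all cases we may therefore replace $\delta_tw_i$ by $1$. Using $f_t(i_t)=f_{t-1}(i_t)+\delta_t$ and (1), we get
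$$\mathcal E(f_t)-\mathcal E(f_{t-1})\le2\big(r_t+\delta_t+f_{t-1}(i_t)-f_t(i_{t+1})\big).$$
Sum over $t\le T$. The last two terms telescope to $-f_T(i_{T+1})\le0$, and $\sum_t\delta_t=\sum_if_T(i)$. ∎

**Proof of Lemma 2.** Minimize $\sum_i(w_i\ln w_i-w_i)$ over symmetric nonnegative arrays supported on the edges. The objective is continuous and tends to infinity with the array, so a minimizer exists.

If $w_i=0$, adding $\varepsilon$ to an edge at $i$ changes the objective by at most $\varepsilon\ln\varepsilon+O(\varepsilon)$, which is negative for small $\varepsilon$. So all $w_i$ are positive at a minimizer.

The derivative in the weight of an edge $ij$ is $\ln(w_iw_j)$, or half of that for a self-loop. The first-order conditions give $w_iw_j\ge1$, with equality when $w_{ij}>0$. This proves the first claim and the alternation.

Consider a component with $\kappa_K>1$. It has $m_K\ge1$ *heavy* nodes of weight $\kappa_K^{1/2}$ and $m'_K$ *light* nodes of weight $\kappa_K^{-1/2}$. Each positively weighted edge in it joins a heavy node to a light one, so the two sides have equal total weight. Thus
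$$\kappa_K=\frac{m'_K}{m_K}\le1+(m'_K-m_K)\le2^{m'_K-m_K}.$$
Let $S$ be the set of all light nodes. Since $w_iw_j\ge1$ on every edge, all nodes of $\mathcal N(S)$ are heavy. Summing over the components with $\kappa_K>1$,
$$\sum_K(m'_K-m_K)\le|S|-|\mathcal N(S)|\le h .$$
The product bound follows. ∎

**Proof of Lemma 3.** We first show that $r_t\le0$ for every $t$ and every cap. Let $x=i_t$ and $y=i_{t+1}$. For any $v\in\mathcal N(x)$, Lemma 2 and the rule of Algorithm 1 give
$$\frac{c_t(y)}{w_y}\le w_x\,c_t(y)\le w_x\,c_t(v). \tag{4}$$
If $w_{xv}>0$, the right side equals $c_t(v)/w_v$, so $f_t(y)\le f_t(v)$. Averaging over $v$ with the kernel $P$ gives $r_t\le0$.

Let $c=c_T(i)$. We may assume $c>0$, and we take $L=c/w_i$. Since $\sum_vf_t(v)\le NL$, Lemma 1 yields
$$\mathcal E(f_t)\le2NL\quad\text{for all }t,\qquad\qquad\sum_{t=1}^T(-r_t)\le NL. \tag{5}$$

Let $t$ be the time of the $m$th visit to $i$, where $1\le m\le c$. Then $f_t(i)=m/w_i$. By Jensen's inequality and (5),
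$$f_t(i)-Pf_t(i)\le\sqrt{\mathcal E(f_t)/w_i}\le\sqrt{2Nc}\,/w_i .$$
By (4), $f_t(i_{t+1})\le w_ic_T(j)$. Combining these facts,
$$-w_ir_t\ge m-\theta,\qquad\text{where }\theta=\sqrt{2Nc}+w_i^2c_T(j).$$
All terms $-r_t$ are nonnegative, so the second part of (5) gives
$$Nc\ge\sum_{m=1}^c(m-\theta)_+\ge\tfrac12(c-\theta)_+^2 .$$
Hence $c\le w_i^2c_T(j)+\sqrt{8Nc}$. For nonnegative numbers, $x^2\le\alpha^2+\beta x$ implies $x\le\alpha+\beta$. Taking $x=\sqrt c$ proves the lemma. ∎

**Proof of Theorem 1.** In each component of Lemma 2, take a spanning tree of positively weighted edges. Extend their union to a spanning tree of $G$. A path in this tree meets each component $K$ in at most one segment, along which the weights alternate. So the product of the $w_i$ over any such path is at most $\prod_K\kappa_K^{1/2}\le2^{h/2}$.

Suppose $c_T(x_0)=0$, and let $x_0,x_1,\dots,x_m$ be the tree path to any other node. Iterating Lemma 3 gives
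$$\sqrt{c_T(x_m)}\le\sqrt{8N}\sum_{l=1}^m\ \prod_{n=l+1}^mw_{x_n}\le\sqrt{8N}\cdot N\cdot2^{h/2}.$$
Squaring and summing over the nodes gives $T\le8N^42^h$.

If $h=0$, all $w_i$ equal $1$. Applying Lemma 3 along shortest paths shows that any two values of $\sqrt{c_T}$ differ by at most $\operatorname{diam}\cdot\sqrt{8N}$. If some count is zero, this gives $T\le8N^2\operatorname{diam}^2$. It also gives (2), because the average count lies between the smallest and the largest. ∎

For the next two proofs, call a move *legal* if Algorithm 1 allows it. Moves out of an alcove are forced. To *fill* an alcove to $v$ means to go back and forth between its port and the alcove until the alcove has count $v$, ending on the port. This does not change the *excess* of the port, which is its count minus that of its alcove.

Every run visits every node infinitely often, since Lemma 3 does not allow a bounded count next to an unbounded one. So a walker to the left of $A_p$ eventually returns to $A_p$. Until it does, it changes no count at $A_p$ or beyond.

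**Proof of Lemma 4.** Note that $e\ge1$, so $\mu+1\le s+1\le d$. Let the run continue in any legal way until it steps onto $A_p$. Then $D_{p-1}\ge s$.

*Step 1: crossing an amplifier to the right.* We carry out Steps 1 and 2 for $j=p,\dots,q-1$ in turn. The walker has just entered $A_j$, so $A_j=d+1$, and $D_{j-1}\ge s$.

It moves to $M$, which is legal because $\mu\le s=a$. Now $M=\mu+1\ge s$. It moves to $B$, because $B\le d-1<A$. It fills $b$ to $s$, which is legal because $M\ge s$ and $C=s$. It then moves to $C$, whose count $s$ is minimal. The amplifier is left with
$$a=b=s,\qquad M=\mu+1,\qquad A=d+1,\qquad B=d. \tag{6}$$

*Step 2: raising a link.* Both outside neighbors of link $j$, namely $B_j$ and $A_{j+1}$, have count $d$. The walker alternates between $C$ and $D$ until it stands on $D$ with $C=D=d$. Each of these moves goes to a count below $d$, so it is legal.

The walker now faces a tie between $C_j$ and $A_{j+1}$. If $j<q-1$, it moves to $A_{j+1}$. If $j=q-1$, it turns back to $C_j$, making $C_j=d+1$. It then faces a tie between $D_j=d$ and $B_j=d$, and moves to $B_j$.

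*Step 3: crossing an amplifier to the left.* We carry out Steps 3 and 4 for $j=q-1,\dots,p+1$ in turn. The walker enters the amplifier, which is in state (6), at $B$. The outside neighbors are $D_{j-1}=d$ and $C_j=d+1$.

It repeats the following: fill the alcove of the current port to the count of $M$, then cross $M$ to the other port. It stops at the first crossing to $A$ after which $M\ge d$.

After the $n$th crossing to $A$ we have $M=\mu+2n$. Since $\mu+2\le d+1$, the final value of $M$ is the number $\mu'$ in (3). We check the moves made before stopping.

- At a port, $M\le d$ and neither alcove exceeds $M$. The walker takes a smallest of the two inside neighbors, and both outside neighbors have count at least $d$. These moves are legal.
- At $M$, the alcove just filled has count at least that of the other alcove. In (6) the excesses of $A$ and $B$ are $e+1$ and $e$, and they are then incremented alternately, starting with $B$. So the port just left also has excess at least that of the other port. Its count is therefore at least as large, and the crossing is legal.

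After stopping, the walker fills $a$ to $d+1$. Each move into the alcove goes to a count of at most $d$, while $M\ge d$ and $D_{j-1}=d$, so it is legal. The walker then moves to $D_{j-1}$, whose count $d$ is minimal.

The amplifier now has $a=s'$, $b\le s'$ and $M=\mu'$. There were $(\mu'-\mu)/2$ crossings to $A$, so the excesses of $A$ and $B$ are $e'$ and $e'-1$.

*Step 4: passing a link.* The walker is on $D_{j-1}$, whose count is now $d+1=s'$. If $j=p+1$, we stop. Otherwise it moves to $C_{j-1}$, which is legal because $d<A_j$. It then moves to $B_{j-1}$, which is legal because $d<D_{j-1}$. The link is left with $C=D=s'$.

The walker never passed $A_q$, so $g$ is still unvisited. We have $\mu'\in\{s'-1,s'\}$, and $e\ge\mu/2$ implies $e'\ge\mu'/2$. So the configuration is regular on $[p+1,q-1]$. Its height is $s'+e'\ge d+1+d/2$. ∎

**Proof of Theorem 2.** We list the counts of a block in the order $(A,M,B,C,D,a,b)$.

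*First sweep.* Start at $Z$, visit $z$ and return. Walk left, entering each alcove once, until reaching $D_0$. Every move that is not forced goes to an unvisited cell. Now $Z=2$, $Y=1$, and blocks $1,\dots,2k$ have counts $(2,1,2,1,1,1,1)$. Continue in any legal way until the walker steps onto $A_1$. This step begins the second sweep.

In the sequences below, a superscript is the count of the cell just after the visit. Each move can be checked by comparing at most three numbers.

*Second sweep.* In blocks $1,\dots,2k-1$, in this order, the walker follows
$$A^3\,M^2\,B^3\,C^2\,D^2\,C^3\,D^3$$
and then enters the next block. In block $2k$ it follows
$$A^3\,M^2\,B^3\,C^2\,D^2\,Y^2\,D^3\,C^3 .$$
The turn at $Y$ uses the tie $D=Z=2$, and the next move uses the tie $C=Y=2$. Blocks $1,\dots,2k$ now have counts $(3,2,3,3,3,1,1)$. The walker is on $C_{2k}$ and may move to $B_{2k}$, since $B=D=3$.

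*Third sweep.* In amplifiers $j=2k,\dots,2$, in this order, the walker follows
$$B^4\,b^2\,B^5\,b^3\,B^6\,M^3\,A^4\,a^2\,A^5\,a^3\,A^6\,M^4\,A^7\,a^4\,A^8 .$$
Throughout, $D_{j-1}=3$ and $C_j\ge3$. The return from $M^4$ to $A$ uses the tie $A=B=6$. The walker then moves to $D_{j-1}$, raising it to $4$. If $j>2$, it continues to $C_{j-1}$, raising it to $4$, and then to $B_{j-1}$.

The result is a regular configuration on $[2,2k]$ with parameters $(4,4,4)$ and height $8$. Lemma 4 now applies $k-1$ times. Afterwards one cell has count at least $8(3/2)^{k-1}$, and $g$ is still unvisited. Finally, $8(3/2)^{k-1}\ge(3/2)^{k+1}$ and $k+1\ge N/14$. ∎

**Proof of Theorem 3.** Take $L=\infty$ and a weighting whose positive edges form a connected graph. Put $W=\sum_iw_i$ and $\omega=\min_iw_i$. Let $R_w$ be the largest effective resistance with conductances $w_{ij}$. Dirichlet's principle states that $(f(i)-f(j))^2\le R_w\,\mathcal E(f)$ for all $f,i,j$.

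Suppose that $\mathbb E[r_t\mid i_1,\dots,i_t]\le\sigma$ for all $t$, where $\sigma\ge0$. We claim that
$$\mathbb E\tau\le\frac{2W}\omega+2R_wW^2\Big(\sigma+\frac1\omega\Big). \tag{7}$$

Fix $n$ and let $T=\min\{\tau+1,n\}$, which is a bounded stopping time. Since $\sum_if_T(i)\le T/\omega$, Lemma 1 gives
$$\mathbb E\,\mathcal E(f_T)\le2(\sigma+1/\omega)\,\mathbb ET .$$
At time $T$ some node has count at most one, so $\min f_T\le1/\omega$. Also $\max f_T\ge T/W$. Hence $(T/W-1/\omega)_+^2\le R_w\,\mathcal E(f_T)$. With $x=\mathbb ET/W$, Jensen's inequality gives
$$x^2-\frac{2x}\omega\le\Big(x-\frac1\omega\Big)_+^2\le2R_wW\Big(\sigma+\frac1\omega\Big)x .$$
Dividing by $x$ and letting $n\to\infty$ proves (7).

(a) Give every edge weight $1$. Then $W=2|E|$, $\omega=\delta$ and $R_w=R$. Let $J$ be a uniformly random member of the sample, so that $J$ is a uniform neighbor of $i_t$. The rule gives
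$$f_t(i_{t+1})\le\frac{c_t(J)+1}{\deg(J)}\le f_t(J)+\frac1\delta .$$
So $\sigma=1/\delta$ is valid. Then (7) gives $4|E|/\delta+16|E|^2R/\delta$, and the claim follows from $|E|R\ge1$.

(b) Give each edge between distinct nodes weight $1/\Delta$, and choose the self-loop weights so that every $w_i=1$. Then $W=N$, $\omega=1$ and $R_w=\Delta R\ge1$. For finite $\eta$, let $\pi$ be the law of the next node and $H(\pi)\le\ln\Delta$ its entropy. With $j$ ranging over $\mathcal N(i_t)$,
$$\sum_j\pi_jc_t(j)=-\frac1\eta\ln\sum_je^{-\eta c_t(j)}+\frac{H(\pi)}\eta\le\min_jc_t(j)+\frac{\ln\Delta}\eta .$$
So $\sigma=(\ln\Delta)/\eta$ is valid, and $\sigma=0$ is valid for $\eta=\infty$. Now apply (7).

(c) Give every edge weight $1/\Delta$. The quantities $W$, $\omega$ and $R_w$ are as in (b), and $P$ is uniform on the neighbors. The probability of selecting a neighbor is a nonincreasing function of its count when $\eta<\infty$, and a minimizer is selected when $\eta=\infty$. In both cases the expected count of the selected neighbor is at most the average over the neighbors. Hence (7) applies with $\sigma=0$. ∎
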